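# An Exact LMI Hierarchy for Robust Exponential Stability of Itô Stochastic T-S Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a hierarchy of linear matrix inequalities (LMIs) that is necessary and sufficient for robust global exponential stability, in the $p$th moment, of Itô stochastic T-S models. Robust means that stability persists, with uniform constants, under small relative errors in the premise variables. The result holds for every $p>0$, for one model or for a class of models sharing the same local matrices. The membership functions need only be Borel measurable, and the noise may be degenerate.

Under a continuity assumption weaker than the derivative bound of Zhou, Han and Zhang, a new Hessian estimate gives a second characterization. Some level is feasible exactly when the error-free models have Lyapunov functions whose values, gradients and Hessians obey uniform power bounds. The hierarchy therefore contains their line integral criterion. For uniformly globally Lipschitz vector fields it is also exact without premise errors. A search over feedback gains terminates exactly when a robustly stabilizing parallel distributed controller exists. An example is stabilized for which the earlier conditions fail for all gains. No bound on the required level is given.

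## I. Introduction

Takagi-Sugeno (T-S) models [1] describe a nonlinear plant by blending linear ones, so that stability can be studied through LMIs. A common quadratic Lyapunov function gives the simplest test, and much work has gone into reducing its conservatism. Fuzzy Lyapunov functions [2] require bounds on time derivatives of the membership functions. The line integral function of Rhee and Won [3] avoids these bounds, and richer integral and augmented functions appear in [4], [5]. Asymptotically exact relaxations are known for the fuzzy summations produced by a chosen form of Lyapunov function [6], [7]. Necessary and sufficient conditions are also known for local exponential stability of deterministic models [8].

With Itô noise, the Hessian of the Lyapunov function enters the analysis. Zhou, Han and Zhang [9] bounded the Hessian of the line integral function, assuming a bound on $|t\mu'(t)|$ for each membership function $\mu$. They obtained sufficient conditions for stochastic asymptotic stability in the large and for stabilization.

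Converse results are available in other settings. Khasminskii [10] characterized moment stability of equations with smooth coefficients by Lyapunov functions with power bounds. For deterministic systems, smooth Lyapunov functions characterize robustness to measurement errors [11], and polynomial ones suffice on bounded regions for smooth exponentially stable systems [12]. Xue [13] recently proved completeness of sum-of-squares certificates for reach-avoid problems of uniformly elliptic polynomial diffusions on bounded domains. These results do not give a finite global test for the model of [9], whose coefficients are not polynomial and whose diffusion is degenerate.

This paper replaces the sufficient condition of [9, Theorem 1] by a necessary and sufficient condition for robust uniform stability. To our knowledge, it is the first exact global LMI characterization for these models. It needs no derivative bound and yields exponential decay. After rescaling and quantization, the membership functions show only finitely many patterns on a spherical shell. We seek one polynomial per pattern and glue the polynomials across scales.

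Several tools are borrowed. We adapt Krylov's method of shaking the coefficients [14] and use Putinar's theorem [15]. The inequalities on a shell are of barrier type [16]. Quantized membership functions appear in [17], and gluing by a regularized minimum follows Richberg [18].

Section II states the problem and proves three lemmas. Section III contains the stability theorem. Section IV treats controller design, Section V gives an example, and Section VI concludes.

We write $|\cdot|$ for the Euclidean norm and its induced norms, and $A^S=A+A^\top$. Inequalities between symmetric matrices are in the semidefinite order. Filtrations satisfy the usual conditions. The letter $c$ denotes a positive constant that may change between occurrences. Such constants, and those in $O(\cdot)$, never depend on the state or on the member of the class under study.

## II. Problem Formulation and Preliminaries

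The model of [9] has rules $i=1,\dots,s$ of the following form.

**Plant Rule $i$:** If $x_1$ is $\mathsf F_1^{\alpha_{i1}}$, …, and $x_n$ is $\mathsf F_n^{\alpha_{in}}$, then
$$dx=(A_ix+B_iu)\,dt+C_ix\,dW.$$

Here $W$ is a scalar Wiener process. The variable $x_j$ carries $s_j$ fuzzy sets, and each combination of fuzzy sets occurs in exactly one rule. The normalized membership functions of $x_j$ form a Borel map $\mu_j$ from $\mathbb R$ to the unit simplex $\Delta_j\subset\mathbb R^{s_j}$. Put $\Delta=\prod_j\Delta_j$ and $\mu(x)=(\mu_1(x_1),\dots,\mu_n(x_n))$. For $z\in\Delta$ let
$$h_i(z)=\prod_j z_j^{\alpha_{ij}},\qquad A(z)=\sum_ih_i(z)A_i,\qquad C(z)=\sum_ih_i(z)C_i,$$
where the superscript selects a component. The unforced model is
$$dx=A(\mu(x))x\,dt+C(\mu(x))x\,dW. \tag{1}$$
The generator with frozen memberships is
$$\mathcal L_zV(x)=\nabla V(x)^\top A(z)x+\tfrac12x^\top C(z)^\top\nabla^2V(x)\,C(z)x. \tag{2}$$
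The lemmas and Theorem 1 use only that $A$ and $C$ are polynomial in $z$.

Fix a nonempty set $\mathcal M$ of membership maps. It may consist of one map. It may also be the class $\mathcal M_\beta$ treated in [9], which consists of all differentiable maps satisfying
$$\Big|t\frac{d}{dt}\mu_j^{\alpha_{ij}}(t)\Big|\le\beta_{ij} \tag{3}$$
for given $\beta_{ij}>0$.

For $\epsilon\ge0$, an *$\epsilon$-trajectory* is a solution, on any filtered probability space, of
$$dx=A(\mu(y))x\,dt+C(\mu(y))x\,dW,\qquad |y(t)-x(t)|\le\epsilon|x(t)|. \tag{4}$$
Here $\mu\in\mathcal M$, the process $y$ is progressively measurable, and $x(0)\ne0$ is $\mathcal F_0$-measurable. The $0$-trajectories are the nonzero solutions of (1). We write $\rho(t)=|x(t)|/|x(0)|$.

**Definition 1.** With tolerance $\epsilon$, the class $\mathcal M$ is

i) *uniformly stochastically asymptotically stable in the large* (USAS) if, for each $\delta>0$, there are $R,T>0$ such that every $\epsilon$-trajectory satisfies
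$$\mathbb P\Big\{\sup_{t\ge0}\rho(t)<R,\ \sup_{t\ge T}\rho(t)\le\delta\Big\}\ge1-\delta;$$

ii) *exponentially $p$-stable* if there are $M,\lambda>0$ such that every $\epsilon$-trajectory satisfies $\mathbb E\rho(t)^p\le Me^{-\lambda t}$ for $t\ge0$.

A property holds *robustly* if it holds with some tolerance $\epsilon>0$.

USAS implies that each model in the class is stochastically asymptotically stable in the large in the sense of [9], [19].

**Definition 2.** A *Lyapunov family of order $p$ and tolerance $\epsilon$* consists of functions $V_\mu\in C^2(\mathbb R^n\setminus\{0\})$, $\mu\in\mathcal M$, and constants $c_0,c_1>0$ such that
$$V_\mu(x)\ge c_0|x|^p,\qquad |\nabla^kV_\mu(x)|\le c_1|x|^{p-k}\quad(k=0,1,2), \tag{5}$$
$$\mathcal L_{\mu(y)}V_\mu(x)\le-c_0|x|^p\quad\text{whenever }|y-x|\le\epsilon|x|. \tag{6}$$

**Fact 1.**

a) A nonzero solution of a linear Itô equation with bounded progressively measurable coefficients never vanishes. For real $q$, the quantity $\mathbb E\sup_{t\le T}\rho(t)^q$ is bounded in terms of $q$, $T$ and the coefficient bound.

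b) An $\epsilon$-trajectory remains one after a shift by a finite stopping time, or after conditioning on an event of positive probability in $\mathcal F_0$.

c) If $\epsilon>0$, an $\epsilon$-trajectory given up to a bounded stopping time can be continued for all time.

Part a) follows from Itô's formula for $\log|x|$, whose coefficients are bounded. Part b) follows from the strong Markov property of $W$. For c), hold $y=x(\sigma_k)$ until the first time $\sigma_{k+1}$ at which $|y-x|=\epsilon|x|$, and repeat. These times cannot accumulate, because $x$ would have a nonzero limit at the accumulation time.

**Fact 2.** A Lyapunov family implies both properties of Definition 1 with the same tolerance. With $\lambda=c_0/c_1$, it also gives $\limsup_{t\to\infty}t^{-1}\log|x(t)|\le-\lambda/p$ almost surely.

Indeed, $e^{\lambda t}V_\mu(x(t))/|x(0)|^p$ is a nonnegative supermartingale with initial value at most $c_1$. Take expectations and apply the maximal inequality.

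Let $X=\{v:g_1(v)\ge0,\dots,g_m(v)\ge0\}$ be a compact set described by polynomials. We always include a constraint $b-|v|^2\ge0$ in the description. Write "$f\succeq_d0$ on $X$" if $f=\sigma_0+\sum_l\sigma_lg_l$, where the $\sigma_l$ are sums of squares of degree at most $2d$. This is an LMI condition in the coefficients of $f$ and the Gram matrices of the $\sigma_l$. It implies $f\ge0$ on $X$.

**Fact 3** (Putinar [15]). If a polynomial $f$ is strictly positive on $X$, then $f\succeq_d0$ on $X$ for all large $d$.

The following assumption is used only where stated.

**Assumption 1.** As $\eta\to0$,
$$\omega(\eta):=\sup\{|\mu_j(e^\theta t)-\mu_j(t)|:\mu\in\mathcal M,\ 1\le j\le n,\ t\in\mathbb R,\ |\theta|\le\eta\}\to0.$$

**Remark 1.** Condition (3) gives $\omega(\eta)=O(\eta)$. Assumption 1 also holds for a single continuous map whose components have limits at $\pm\infty$, since $\theta\mapsto\mu_j(\pm e^\theta)$ is then uniformly continuous. It thus admits triangular and trapezoidal partitions, which (3) excludes.

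Assumption 1 does not make premise errors small perturbations of the coefficients. If $|x_j|\le\epsilon|x|$, then $\mu_j(y_j)$ and $\mu_j(x_j)$ may be far apart. Nor does (5) give a modulus of continuity for the Hessian. The first lemma deals with both difficulties.

**Lemma 1.** Under Assumption 1, if there is a Lyapunov family of order $p$ and tolerance zero, then there is one of order $p$ and positive tolerance.

*Proof.* Write $V=V_\mu$ and $\Lambda_\theta=\operatorname{diag}(e^{\theta_1},\dots,e^{\theta_n})$. For a smooth probability density $\varphi$ supported in $|\theta|\le\eta$, put
$$\bar V(x)=\int V(\Lambda_\theta x)\varphi(\theta)\,d\theta.$$
With $\xi=\Lambda_\theta x$, the matrix $\Lambda_\theta A(\mu(x))\Lambda_\theta^{-1}$ differs from $A(\mu(\xi))$ by $O(\eta+\omega(\eta))$. The same holds for $C$. By (5), (6) and the chain rule, we can fix $\eta$ so small that
$$\bar V(x)\ge\tfrac12c_0|x|^p,\qquad \mathcal L_{\mu(x)}\bar V(x)\le-\tfrac12c_0|x|^p.$$
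The upper bounds in (5) hold for $\bar V$ with a new constant.

Integration by parts gives
$$x_k\partial_k\bar V(x)=-\int V(\Lambda_\theta x)\,\partial_k\varphi(\theta)\,d\theta.$$
The right side is $C^2$ with Hessian $O(|x|^{p-2})$. Differentiating in $x_l$ shows that $x_k\partial_k\partial_l\bar V$ is $C^1$ with gradient $O(|x|^{p-2})$.

These estimates are unchanged when $\bar V$ and $\mu$ are replaced by $r^{-p}\bar V(r\,\cdot)$ and $\mu(r\,\cdot)$. We may therefore take $|x|=1$. Let $|y-x|\le\epsilon\le\delta\le1/2$. The constants below do not depend on $\epsilon$ or $\delta$.

Put $J=\{j:|x_j|\le\delta\}$, and let $\Pi$ be the coordinate projection onto $J$. The symmetric matrix $Y=\nabla^2\bar V(x)-\nabla^2\bar V(y)$ is bounded. The gradient estimate above gives $|x_kY_{kl}|\le c\epsilon$. Its entries outside $J\times J$ are therefore $O(\epsilon/\delta)$, and
$$\nabla^2\bar V(x)\le\nabla^2\bar V(y)+c\,\Pi+c(\epsilon/\delta)I. \tag{7}$$
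With $z=\mu(y)$ and $v=C(z)x$, comparison with $\mathcal L_z\bar V(y)$ yields a constant $c_2$ such that
$$\mathcal L_z\bar V(x)\le-\tfrac12c_0+c_2|\Pi v|^2+c\epsilon/\delta. \tag{8}$$

To cancel the middle term, define on $\mathbb R^n\setminus\{0\}$
$$N_j(x)=(x_j^2+\delta^2|x|^2)^{1/2},\qquad \Psi(x)=\delta|x|^{p-1}\sum_jN_j(x).$$
The function $\Psi$ is smooth and homogeneous of degree $p$. On the unit sphere $N_j\le2$ and $|\nabla N_j|\le2$. Hence $\Psi$ and $\nabla\Psi$ are $O(\delta)$ there, and
$$\nabla^2\Psi=\delta\sum_j\nabla^2N_j+O(\delta).$$
Lagrange's identity for the vectors $(x_j,\delta x)$ and $(v_j,\delta v)$ gives
$$N_j^3\,v^\top\nabla^2N_j\,v\ge\delta^2|v_jx-x_jv|^2\ge0.$$
For $j\in J$ we have $N_j^3\le3\delta^3$ and $|v_jx-x_jv|^2\ge v_j^2/2-\delta^2|v|^2$. Consequently
$$\mathcal L_z\Psi(x)\ge\tfrac1{12}|\Pi v|^2-c\delta.$$

Set $\tilde V=\bar V-12c_2\Psi$ and $\epsilon=\delta^2$. Then $\tilde V(x)\ge c_0/2-c\delta$, and (8) gives $\mathcal L_z\tilde V(x)\le-c_0/2+c\delta$. A small fixed $\delta$ gives the required family. ∎

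The next lemma needs neither Assumption 1 nor nondegenerate noise.

**Lemma 2.** Let $0<\epsilon\le1$ and $p,T>0$. Suppose $\mathbb E\rho(T)^p\le1/4$ for every $\epsilon$-trajectory with deterministic initial state. Then there is a Lyapunov family of order $p$ and tolerance $\epsilon/4$.

*Proof.* Fix $\mu\in\mathcal M$. Let $\tau=T/m$ for a positive integer $m$, and let $0<\eta\le\epsilon/8$. Denote by $\Phi_z$ the fundamental matrix at time $\tau$ of $dx=A(z)x\,dt+C(z)x\,dW$ with constant $z$.

*Step 1: a sampled problem.* For $\xi\ne0$ put $U_0(\xi)=|\xi|^p$ and
$$U_{k+1}(\xi)=\sup\Big\{\mathbb E\,U_k(\Gamma\Phi_{\mu(y)}\Gamma^{-1}\xi):\ |y-\xi|<\tfrac\epsilon2|\xi|,\ |\Gamma-I|\le\eta\Big\}. \tag{9}$$
Itô's formula and induction give
$$e^{-cT}|\xi|^p\le U_k(\xi)\le e^{cT}|\xi|^p\qquad(k\le m),$$
with $c$ independent of $m$ and $\eta$.

For fixed $(y,\Gamma)$, extend the term in (9) by zero outside the open set of $\xi$ on which its constraint holds. If $U_k$ is lower semicontinuous, so is this term, by Fatou's lemma. Thus all $U_k$ are lower semicontinuous. By the Lindelöf property, each supremum equals that of a countable subfamily. Choosing the first nearly optimal member of this subfamily gives a Borel selection of $(y,\Gamma)$.

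By backward induction, $U_m(\xi_0)$ is therefore approached arbitrarily closely by values $\mathbb E|\xi(T)|^p$, where $\xi(0)=\xi_0$ and
$$d\xi=\Gamma A(\mu(y))\Gamma^{-1}\xi\,dt+\Gamma C(\mu(y))\Gamma^{-1}\xi\,dW.$$
The pair $(y,\Gamma)$ is chosen at each time $k\tau$, subject to the constraints in (9), and is held until $(k+1)\tau$.

*Step 2: contraction.* Let $x$ solve the last equation with $\Gamma=I$, the same process $y$, and $x(0)=\xi_0$. Measure lengths in units of $|\xi_0|$. The Burkholder-Davis-Gundy and Gronwall inequalities give
$$\mathbb E\sup_{t\le T}|x-\xi|^2\le c\eta^2,\qquad
\mathbb E\max_{k<m}\sup_{0\le t\le\tau}|\xi(k\tau+t)-\xi(k\tau)|^4\le cm\tau^2=cT\tau.$$
Fact 1 bounds $\mathbb E\sup_{t\le T}|x|^{-1}$. On the $k$th sampling interval,
$$|y(t)-x(t)|\le\tfrac\epsilon2|x(t)|+\tfrac32|\xi(k\tau)-x(t)|.$$
Hence the constraint in (4) holds on $[0,T)$ outside an event of probability $o(1)$ as $\eta,\tau\to0$. This is uniform in $\mu$, $\xi_0$ and the selections.

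Stop $x$ at the first violation, or at $T$, and continue it by Fact 1c). The resulting $\epsilon$-trajectory agrees with $x$ on $[0,T]$ outside that event. Since moments of order $2p$ are bounded, $\mathbb E|\xi(T)|^p\le1/4+o(1)$. We can thus fix $\eta$ so that $U_m\le U_0/2$ for all large $m$.

Put $U=\tau\sum_{k<m}U_k$. Summing (9) gives, for every admissible pair,
$$\mathbb E\,U(\Gamma\Phi_{\mu(y)}\Gamma^{-1}\xi)-U(\xi)\le\tau\big(U_m(\xi)-U_0(\xi)\big)\le-\tfrac\tau2|\xi|^p.$$

*Step 3: smoothing.* Let $d\Gamma$ be a right Haar measure on $GL(n)$. Let $\psi$ be a smooth probability density supported in $|\Gamma-I|\le\eta$, and define
$$V(x)=\int U(\Gamma x)\psi(\Gamma)\,d\Gamma.$$
If $|y-x|\le\epsilon|x|/4$, then $|y-\Gamma x|\le3\epsilon|x|/8<\epsilon|\Gamma x|/2$ on the support of $\psi$. Step 2 with $\xi=\Gamma x$ gives
$$\mathbb E\,V(\Phi_{\mu(y)}x)-V(x)\le-\tfrac\tau2(7/8)^p|x|^p. \tag{10}$$

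For small $w$ and $L=I+wx^\top/|x|^2$, right invariance gives
$$V(x+w)=\int U(\Gamma x)\psi(\Gamma L^{-1})\,d\Gamma.$$
Thus $V$ is smooth and $|\nabla^kV|\le c|x|^{p-k}$ for $k\le4$, with $c$ independent of $m$. Also $V\ge Te^{-cT}(7/8)^p|x|^p$.

Two applications of Dynkin's formula show that the left side of (10) equals $\tau\mathcal L_{\mu(y)}V(x)+O(\tau^2|x|^p)$. A sufficiently large $m$, the same for all $\mu$, gives (6). ∎

**Lemma 3.** For any $\epsilon\ge0$, USAS with tolerance $\epsilon$ implies exponential $p$-stability with tolerance $\epsilon$ for some $p>0$.

*Proof.* In Definition 1, take $R>1$ for $\delta=1/6$. Then take $T$ for $\delta=\min(1/6,1/R)$. Let $\sigma_1$ be the minimum of $T$ and the exit time of $\rho$ from $(1/R,R)$. With probability at least $2/3$ we have $\rho(\sigma_1)=1/R$. Choosing $R^p=\sqrt2$ gives
$$\mathbb E\rho(\sigma_1)^p\le\tfrac23R^{-p}+\tfrac13R^p=\tfrac{2\sqrt2}{3}=:e^{-\lambda T}<1.$$
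Restart this construction to obtain $0=\sigma_0<\sigma_1<\cdots$. These times tend to infinity because $x$ is continuous and nonzero. By Fact 1b), $e^{\lambda\sigma_k}\rho(\sigma_k)^p$ is a nonnegative supermartingale.

At the first $k$ with $\sigma_k\ge t$ we have $\rho(t)\le R^2\rho(\sigma_k)$. Optional stopping gives $\mathbb E\rho(t)^p\le2e^{-\lambda t}$. ∎

## III. Stochastic Stability Analysis

We first reduce the membership information to finite data. For $R>1$ let $\Sigma_R=\{x:R^{-1}\le|x|\le R\}$. A *cell* is the intersection of $\Sigma_R\times\Delta$ with a closed coordinate box. A *tube* is a finite union of cells.

**Definition 3.** A finite list $\mathcal G$ of tubes is an *$(R,\delta)$-cover* of $\mathcal M$ if:

a) for each $\mu\in\mathcal M$ and $k\in\mathbb Z$, the graph $\{(x,\mu(R^kx)):x\in\Sigma_R\}$ lies in a tube of $\mathcal G$;

b) for each $G\in\mathcal G$ there are $\mu\in\mathcal M$ and $r>0$ such that every $(x,z)\in G$ admits $y\in\mathbb R^n$ with $|y-x|\le\delta$ and $|z-\mu(ry)|\le\delta$.

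Covers exist for all $\mathcal M$, $R$ and $\delta>0$. Take a grid of boxes of diameter at most $\delta$, and replace each graph by the union of the cells it meets. Only finitely many such unions exist. Remark 2 gives explicit constructions.

**Theorem 1.** Let $\mathcal M$ be a nonempty set of Borel membership maps, and let $p>0$. The following statements are equivalent.

**(A)** The class $\mathcal M$ is robustly exponentially $p$-stable.

**(B)** For some $(R,\delta)$-cover $\mathcal G$ and some $d$, there are $\gamma>0$ and polynomials $F_G(x)$ of degree at most $d$ such that, for every $G\in\mathcal G$,
$$1-\gamma-F_G\succeq_d0\quad\text{on }\{|x|=1\}, \tag{11}$$
$$F_G-R^p\succeq_d0\quad\text{on }\{|x|=R\}, \tag{12}$$
$$F_G-R^{-p}\succeq_d0\quad\text{on }\Sigma_R, \tag{13}$$
$$-\mathcal L_zF_G-\gamma\succeq_d0\quad\text{on each cell of }G. \tag{14}$$

Under Assumption 1, they are also equivalent to the following statement.

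**(C)** There is a Lyapunov family of order $p$ and tolerance zero.

The remaining assertions do not need Assumption 1. If (A) holds, then for each sufficiently large $R$ there is $\delta_R>0$ such that, for every $(R,\delta)$-cover with $\delta\le\delta_R$, the LMIs (11)–(14) are feasible for all large $d$. Moreover, $\mathcal M$ is robustly USAS if and only if (B) holds for some $p>0$.

*Proof.* *(B) implies (A) and (C).* Fix $\mu$. For each $k\in\mathbb Z$, choose a tube $G$ containing the $k$th graph and put
$$V_k(x)=R^{kp}F_G(R^{-k}x).$$
On $R^k\Sigma_R$, conditions (13) and (14) give
$$V_k\ge R^{(k-1)p},\qquad \mathcal L_{\mu(x)}V_k\le-\gamma R^{kp}.$$
On the sphere $|x|=R^k$, conditions (11)–(13) give
$$V_k\le(1-\gamma)R^{kp},\qquad V_{k-1}\ge R^{kp},\qquad V_{k+1}\ge R^{kp}. \tag{15}$$

Let $a=\frac12\min(\gamma,R^{-p})$. Choose a smooth convex function $\phi$ with $\phi(t)=|t|$ for $|t|\ge a$, and set
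$$\chi(u,v)=\tfrac12\big(u+v-\phi(u-v)\big).$$
This function is concave. Its partial derivatives are nonnegative and sum to one. It is at least $\min(u,v)-a$, and it equals $\min(u,v)$ when $|u-v|\ge a$. Define
$$V=R^{kp}\chi(R^{-kp}V_k,R^{-kp}V_{k+1})\quad\text{on }R^k\le|x|\le R^{k+1}.$$
By (15), $V=V_k$ near the sphere $|x|=R^k$, on both sides. Hence $V$ is smooth away from the origin. On the $k$th shell $V\ge\frac12R^{(k-1)p}$, and concavity gives
$$\mathcal L_{\mu(x)}V\le\chi_u\,\mathcal L_{\mu(x)}V_k+\chi_v\,\mathcal L_{\mu(x)}V_{k+1}\le-\gamma R^{kp}.$$

After rescaling the shells, only finitely many smooth functions occur as $\mu$ and $k$ vary. Therefore $|\nabla^lV|\le c|x|^{p-l}$ for $l\le3$, which proves (C). These bounds also give
$$|\mathcal L_zV(x)-\mathcal L_zV(y)|\le c\epsilon|x|^p\qquad(|y-x|\le\epsilon|x|,\ \epsilon\le\tfrac12).$$
Taking $z=\mu(y)$ proves (6) for some $\epsilon>0$. Fact 2 gives (A) and robust USAS.

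*(A) implies (B).* Decrease the tolerance to at most one, and take $T$ with $Me^{-\lambda T}\le1/4$. Lemma 2 supplies a Lyapunov family with some tolerance $\epsilon>0$.

For $0<\theta\le\min(1,p)$ put $g(x)=|x|^\theta+|x|^{-\theta}$. Then $|\nabla^kg|\le c\theta|x|^{-k}g$ for $k=1,2$. For a tube $G$, with $\mu$ and $r$ as in Definition 3b), set
$$F(x)=\frac{g(x)}{3c_1}\,r^{-p}V_\mu(rx).$$
If $\delta\le\epsilon/R$, then (5), (6) and the product rule give, on $G$,
$$\mathcal L_zF(x)\le\frac{g(x)|x|^p}{3c_1}(-c_0+c\theta+c\delta),$$
where $c$ does not depend on $\theta$, $R$ or $\delta$.

Fix $\theta$ with $c\theta<c_0/2$. Take any $R$ with $R^\theta>3c_1/c_0$. Then take any $\delta\le\epsilon/R$ with $c\delta<c_0/2$. We obtain $\mathcal L_zF<0$ on $G$ and $F\le2/3$ on the unit sphere. Since
$$F(x)\ge\frac{c_0}{3c_1}\big(|x|^{p+\theta}+|x|^{p-\theta}\big),$$
we also have $F>R^p$ on $|x|=R$ and $F>R^{-p}$ on $\Sigma_R$.

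Multiply $F$ by a smooth cutoff that vanishes near the origin and equals one near $\Sigma_R$. By the Weierstrass theorem with derivatives, it can then be approximated in $C^2(\Sigma_R)$ by polynomials. For a close approximation $F_G$ and a small $\gamma>0$, all four left sides in (11)–(14) are strictly positive on their compact sets. There are finitely many tubes and cells, so Fact 3 proves (B) and the assertion about $R$, $\delta$ and $d$.

*(C) implies (A) under Assumption 1.* Apply Lemma 1 and Fact 2.

Finally, robust USAS implies (A) for some $p$ by Lemma 3. The converse was proved in the first part. ∎

**Remark 2.** Covers can be listed explicitly in the two main cases.

*One continuous map with limits at $\pm\infty$.* All sufficiently negative $k$ share one tube, in which $z$ is near $\mu(0)$. All sufficiently positive $k$ share another. In that tube, for a small $\delta'$, the variable $z_j$ is near $\mu_j(\pm\infty)$ where $\pm x_j\ge\delta'$, and near the range of $\mu_j$ where $|x_j|\le\delta'$. The finitely many remaining graphs are gridded.

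*The class $\mathcal M_\beta$.* This class is invariant under scaling, so only $k=0$ is needed. Use the nodes $\pm e^{l/N}$, $|l|\le N^2$, where $e^N\ge R$. For each $j$, assign to each node a grid cube of side $1/N$ in $\mathbb R^{s_j}$. Keep the assignment if the cubes contain points of $\Delta_j$ whose components $\alpha_{ij}$ change by at most $\beta_{ij}/N$ between adjacent nodes of the same sign. This is a linear feasibility problem.

Between two such nodes, confine $z_j$ to the cube of the inner node, widened by $\max_i\beta_{ij}/N$. Leave $z_j\in\Delta_j$ free for $|x_j|\le e^{-N}$. Property a) follows from (3). For b), interpolate the feasible points linearly in $\log|t|$. Inside the innermost nodes, let $\mu_j$ pass slowly through a $1/N$-net of $\Delta_j$ and become constant near zero. Smoothing in $\log|t|$ gives a member of $\mathcal M_\beta$, and b) holds with $\delta=O(R/N)$.

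We next show that Theorem 1 contains [9, Theorem 1]. That theorem asks for matrices $P_i=\bar P+D_i>0$, where $\bar P$ is symmetric with zero diagonal and $D_i=\operatorname{diag}(w_1^{\alpha_{i1}},\dots,w_n^{\alpha_{in}})$. It also asks for a diagonal $D\ge D_i$ and symmetric $Q_{ij}=Q_{ji}$ such that, with $\beta=\sum_{i,j}\beta_{ij}$,
$$(P_jA_i)^S+C_i^\top(P_j+\beta D)C_i+Q_{ij}<0,\qquad [Q_{ij}]_{i,j=1}^s>0. \tag{16}$$

**Corollary 1.** These conditions imply (A), (B) and (C) for $\mathcal M_\beta$ with $p=2$.

*Proof.* Put $P(z)=\sum_ih_i(z)P_i$. Multiply (16) by $h_ih_j$ and sum. Convexity of positive quadratic forms gives
$$(P(z)A(z))^S+C(z)^\top(P(z)+\beta D)C(z)<0,$$
with a uniform margin on the compact set $\Delta$.

Let $\nu_j(t)=\int\mu_j(e^\theta t)\varphi(\theta)\,d\theta$, where $\varphi$ is a smooth probability density supported in $[-\eta,\eta]$. Then $\nu-\mu=O(\eta)$, and $\nu$ satisfies the bounds (3) for $t\ne0$. Moreover,
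$$t\nu_j'(t)=-\int\mu_j(e^\theta t)\varphi'(\theta)\,d\theta$$
is continuous and tends to zero as $t\to0$. With $q_j=\sum_lw_j^l\nu_j^l$, the line integral
$$V(x)=2\int_0^1r\,x^\top P(\nu(rx))x\,dr=x^\top\bar Px+2\sum_j\int_0^{x_j}tq_j(t)\,dt$$
is therefore $C^2$. Its gradient is $2P(\nu(x))x$. Since $0<w_j^l\le D_{jj}$,
$$\tfrac12\nabla^2V=P(\nu(x))+\operatorname{diag}\big(x_jq_j'(x_j)\big),\qquad |x_jq_j'(x_j)|\le\beta D_{jj}. \tag{17}$$
Thus (5) holds, and (6) holds with tolerance zero for small $\eta$. This is (C), and Theorem 1 gives the rest. ∎

**Remark 3.** The proof of [9, Lemma 2] bounds the quadratic form of a rank-one matrix through its trace. That step fails for nonsymmetric matrices, as $e_1e_2^\top$ shows. The computation in (17) shows that the relevant sum of rank-one matrices is diagonal, so the stability theorem of [9] remains valid.

For the following models, premise errors disappear from the characterization.

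**Corollary 2.** Suppose the maps $x\mapsto A(\mu(x))x$ and $x\mapsto C(\mu(x))x$ have a global Lipschitz constant common to all $\mu\in\mathcal M$. Then (B) is equivalent to exponential $p$-stability with tolerance zero. Also, (B) holds for some $p$ if and only if $\mathcal M$ is USAS with tolerance zero.

The hypothesis holds if $\mathcal M\subset\mathcal M_\beta$ and the $j$th columns of $A(z)$ and $C(z)$ depend only on $z_j$.

*Proof.* Assume exponential $p$-stability with tolerance zero, and choose $T$ with $Me^{-\lambda T}\le1/8$. Along an $\epsilon$-trajectory,
$$|A(\mu(y))x-A(\mu(x))x|\le|A(\mu(y))(x-y)|+|A(\mu(y))y-A(\mu(x))x|\le c\epsilon|x|.$$
The same holds for $C$. Let $x^0$ solve (1) with the same noise and the same deterministic initial state. Gronwall's inequality gives
$$\mathbb E|x(T)-x^0(T)|^2\le c\epsilon^2|x(0)|^2.$$
By Fact 1a), it follows that $\mathbb E\rho(T)^p\le1/4$ for small $\epsilon$. Lemma 2 and Fact 2 give (A). The equivalences now follow from Theorem 1 and Lemma 3.

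Under the column condition, each vector field is a sum of terms $x_jf_j(\mu_j(x_j))$ with $f_j$ polynomial. Their derivatives are uniformly bounded by (3). ∎

The next example shows that the tolerance cannot be dropped for general models.

**Example 1.** For $|a|\le1/2$ and $\xi\in\mathbb R^2$, put
$$H(a)=\begin{bmatrix}a-\frac14&1\\-1&-a-\frac14\end{bmatrix},\qquad q_a(\xi)=|\xi|^2+2a\xi_1\xi_2. \tag{18}$$
Then $\frac12|\xi|^2\le q_a\le\frac32|\xi|^2$ and $\nabla q_a^\top H(a)\xi=-q_a/2$.

Switching between the extreme matrices is unstable. Indeed, $(H(\pm\frac12)+\frac14I)^2=-\frac34I$. In time $\pi/\sqrt3$, the flow of $H(\frac12)$ therefore takes $(1,1)$ to $\kappa(1,-1)$, and that of $H(-\frac12)$ takes $(1,-1)$ to $-\kappa(1,1)$. Here
$$\kappa=\sqrt3\,e^{-\pi/(4\sqrt3)}>1.$$

Consider the two-rule model
$$\dot\xi=H(a(x_3))\xi,\qquad \dot x_3=-x_3,$$
with $\xi=(x_1,x_2)$, $a=\mu_3^1-\frac12$ and $\beta_{ij}=1/8$. Along solutions $|\dot a|\le1/8$, so $\frac{d}{dt}q_a\le-q_a/4$. Thus $\mathcal M_\beta$ is exponentially $p$-stable with tolerance zero for every $p$.

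Now let $a$ attain both values $\pm\frac12$. For any $\epsilon>0$, take $x_3=0$ and let $\xi(0)$ be a large multiple of $(1,1)$. Premise errors can then produce the unstable switching for all time. Hence (A) fails. By Theorem 1, no Lyapunov family exists for this class, even with tolerance zero.

## IV. Fuzzy Controller Design

We use the parallel distributed controller of [9].

**Controller Rule $i$:** If $x_1$ is $\mathsf F_1^{\alpha_{i1}}$, …, and $x_n$ is $\mathsf F_n^{\alpha_{in}}$, then $u=K_ix$.

The closed loop has the form (1), with $A$ replaced by the polynomial matrix
$$A_K(z)=\sum_{i,j}h_i(z)h_j(z)(A_i+B_iK_j). \tag{19}$$
Robustness refers to (4) with this matrix, so plant and controller share the premise error.

**Remark 4.** The design conditions of [9] force a common quadratic Lyapunov function. Theorem 3 of [9] is proved by reduction to its Theorem 2, which requires $P_k>0$, $D>0$ and
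$$\big(P_k(A_i+B_iK_j)\big)^S+C_i^\top(P_k+\beta D)C_i+\bar Q_{ijk}<0,\qquad [\bar Q_{ijk}]_{i,j=1}^s>0.$$
Fix any $k$, multiply by $h_ih_j$ and sum. This gives $(P_kA_K(z))^S+C(z)^\top P_kC(z)<0$ on $\Delta$. Hence $x^\top P_kx$ works for all membership values. In particular, all gains satisfying these conditions belong to the set $\mathcal K_2$ below.

**Theorem 2.** Let $\mathcal M$ be a nonempty set of Borel membership maps. Let $\mathcal K_p$ be the set of gains that make the closed loop robustly exponentially $p$-stable. Then $\mathcal K_p$ is open, and it consists exactly of the gains for which (B) holds with $A=A_K$.

Suppose an $(R,1/N)$-cover is supplied for all integers $R\ge2$ and $N\ge1$, and LMI feasibility is decided exactly. Then the following algorithm terminates if and only if some gains make the closed loop robustly USAS. On termination it returns $p$ and gains in $\mathcal K_p$.

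*Iteration algorithm 1.*

1. Set $k=2$.
2. Test (11)–(14), with $A=A_K$ and the supplied covers, for all positive integers $R,N,d,1/p\le k$ with $R\ge2$, and all $K$ with entries in $2^{-k}\mathbb Z\cap[-k,k]$.
3. If a test is feasible, return its $p$ and $K$. Otherwise increase $k$ by one and repeat step 2.

*Proof.* The characterization of $\mathcal K_p$ is Theorem 1. For $K\in\mathcal K_p$, Lemma 2 gives a Lyapunov family with positive tolerance. A change of size $\eta$ in the gains changes $\mathcal L_zV_\mu$ by $O(\eta|x|^p)$. Hence $\mathcal K_p$ is open.

If the algorithm terminates, its gains make the closed loop robustly USAS by Theorem 1. Conversely, suppose such gains exist. By Lemma 3 and Jensen's inequality, $\mathcal K_p$ is nonempty for some $p$ with $1/p$ an integer. Being open, it contains a point with dyadic entries. Theorem 1 gives integers $R,N,d$ for which this point passes the test. That test occurs at a finite stage. ∎

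## V. Numerical Example

**Example 2.** Take $n=2$, $s_1=2$, $s_2=1$, and the class $\mathcal M_\beta$ with all $\beta_{ij}=b=0.02$. Let
$$A_1=\begin{bmatrix}\frac14&1\\0&\frac14\end{bmatrix},\quad
A_2=\begin{bmatrix}\frac14&2\\-1&\frac14\end{bmatrix},\quad
B_1=\begin{bmatrix}0\\1\end{bmatrix},\quad
B_2=\begin{bmatrix}1\\0\end{bmatrix},\quad C_1=C_2=\tfrac12I.$$
Both drift matrices are unstable. The claims below are verified analytically, without an LMI solver.

*The line integral conditions fail for all gains.* The class contains the two constant maps that activate a single rule. For these maps the line integral function equals $x^\top P_ix$. Any criterion using the same matrices $P_i=\bar P+D_i$ throughout the class therefore requires, whatever its Hessian estimate,
$$\big((A_i+B_iK_i)X_i\big)^S<0,\qquad X_i=P_i^{-1}>0.$$
The $(1,1)$ entry for $i=1$ and the $(2,2)$ entry for $i=2$ give
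$$(X_1)_{12}<-\tfrac14(X_1)_{11}<0,\qquad (X_2)_{12}>\tfrac14(X_2)_{22}>0.$$
This is impossible, since $P_1$ and $P_2$ have the same off-diagonal entry. In particular, the conditions of [9] and the common quadratic condition are infeasible.

*The set $\mathcal K_2$ is nonempty.* Take $K_1=K_2=[-1\ \ {-1}]$ and put $a=\mu_1^1-\frac12$. With $H$ from (18), an $\epsilon$-trajectory satisfies
$$dx=H(\hat a)x\,dt+\tfrac12x\,dW,\qquad \hat a=a(y_1).$$
The noise is radial, and the polar angle $\vartheta$ obeys
$$\dot\vartheta=-1-\hat a\sin2\vartheta\in[-\tfrac32,-\tfrac12].$$
Let $\epsilon\le1/4$. The time spent in the sector $|x_1|\le\sqrt\epsilon|x|$ during $[0,t]$ is at most $c\sqrt\epsilon(1+t)$. Outside the sector, (3) gives $|\hat a-a(x_1)|\le c\sqrt\epsilon$. Hence, almost surely,
$$Z(t):=\int_0^t|\hat a-a(x_1)|\,dt'\le c\sqrt\epsilon(1+t).$$

Let $\nu(r)=\int a(e^\theta r)\varphi(\theta)\,d\theta$, where $\varphi$ is the standard Gaussian density, and write $\mathcal D=r\,d/dr$. Then $|\nu|\le\frac12$. Since $\int|\theta|\varphi=\int|\varphi'|<1$, each of $|\nu-a|$, $|\mathcal D\nu|$ and $|\mathcal D^2\nu|$ is at most $b$.

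For $V(x)=q_{\nu(x_1)}(x)$ and $x_1\ne0$, the generator along the trajectory is
$$\begin{aligned}\mathcal LV={}&-\tfrac14V+2(\hat a-\nu)(x_1^2-x_2^2)+2x_2\big((\hat a-\tfrac14)x_1+x_2\big)\mathcal D\nu\\&+\tfrac14x_1x_2(3\mathcal D\nu+\mathcal D^2\nu).\end{aligned}$$
Since $|x|^2\le2V$, the last three terms are at most $4(|\hat a-a(x_1)|+b)V$, $5bV$ and $bV$, respectively. Therefore
$$\mathcal LV\le\big(-\tfrac1{20}+4|\hat a-a(x_1)|\big)V.$$

The path meets $x_1=0$ only at isolated times. The function $V$ is continuous, and both integrands in Itô's formula are $O(|x|^2)$, so the formula extends across these times. Thus $e^{t/20-4Z(t)}V(x(t))/|x(0)|^2$ is a supermartingale, and
$$\mathbb E\rho(t)^2\le3\exp\big(-t/20+c\sqrt\epsilon(1+t)\big).$$
For small $\epsilon$ this proves (A). By Theorems 1 and 2, the LMIs are feasible for these gains with $p=2$ at a finite level, and Iteration algorithm 1 terminates.

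*The Lyapunov family must depend on the memberships.* For these gains, a single function of order 2 common to the class would give mean-square stability under switching between $H(\pm\frac12)$. For the switching solution $\xi$ of Example 1, however, $\mathbb E|x(t)|^2=e^{t/4}|\xi(t)|^2$ is unbounded.

## VI. Conclusion

Robust exponential $p$-stability of Itô stochastic T-S models is equivalent to feasibility of (11)–(14) at some finite level, with no derivative bound on the membership functions. Under Assumption 1, the hierarchy succeeds whenever any Lyapunov family with the bounds (5) does. This includes the line integral criterion of [9]. Example 2 shows that the resulting design method covers strictly more plants.

Three restrictions remain. Necessity concerns the uniform notions of Definition 1 with positive tolerance; Corollary 2 removes the tolerance for globally Lipschitz models, while Example 1 shows that it cannot be removed in general. The number of tubes can grow rapidly, and we have no bound on the required level, so infeasibility at one level does not prove instability. Finally, the design procedure searches over gains and is not a single convex program. Bounds on the level and more economical covers are natural next questions.
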